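# The LS-CD Hybrid Conjugate Gradient Method with Exact Line Search on Powers of a Quadratic: From $\kappa^{1/2}$ to $\kappa^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under exact line search the LS and CD formulas agree on a convex quadratic, so their hybrid has nothing to choose. We ask what it chooses, and at what cost, when the quadratic is composed with an increasing function $h$. With exact line search, the hybrid takes the CD step at every iteration if $h$ is convex, and the truncated LS step if $h$ is concave. For the $p$th power of a positive definite quadratic form with condition number at most $\kappa$, we determine the worst-case number of iterations, over all dimensions, needed to reduce the error by a fixed factor. It is $\Theta(\kappa^{1/2})$ for each fixed $p\ge1$ and $\Theta(\kappa^{3/4})$ for each fixed $0<p<1$. The second result covers the residual norm of a nonsingular linear system and also holds for PRP+. For $p<1$ the CD method needs only $\Theta(\kappa^{1/2})$ iterations for the same task. However, it converges sublinearly unless the initial error is an eigenvector, whereas the hybrid converges at least linearly.

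## 1. Introduction

For the problem $\min_{x\in R^n}f(x)$, a conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k=\nabla f(x_k)$. The Liu-Storey and conjugate descent parameters are
$$\beta_k^{\rm LS}=-\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}}.$$
We write LS+ for the choice $\max\{0,\beta_k^{\rm LS}\}$. Yang, Luo, and Dai [1] proved global convergence for the hybrid
$$\beta_k^{\text{LS-CD}}=\max\{0,\min\{\beta_k^{\rm LS},\beta_k^{\rm CD}\}\}\tag{2}$$
under the line search
$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad \sigma g_k^Td_k\le g_{k+1}^Td_k\le0,\tag{3}$$
with $0<\delta<1/2$ and $\delta<\sigma<1$. When the search is exact, CD is the Fletcher-Reeves (FR) method, LS+ is the PRP+ method [2], and (2) is the hybrid of Hu and Storey [3]. Such hybrids are meant to avoid the jamming of FR described by Powell [4].

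In [1, Table 4] the hybrid has exactly the counts of LS on one test function, but not on the others. Which parent does the hybrid follow, and what does the choice cost? We answer this for a basic class on which the parents differ,
$$f(x)=h(E(x)),\qquad E(x)=(x-x_*)^TA(x-x_*),\tag{4}$$
where $A$ is positive definite and $h$ is increasing. For example, $h(s)=\sqrt s$ gives $f(x)=\|Bx-b\|$ with $B$ nonsingular and $A=B^TB$.

Fried [5] and Boland, Kamgnia, and Kowalik [6] changed $\beta_k$ to recover finite termination on functions of the form (4). Here the formulas are left as they are. On quadratics, Powell [7] showed that an arbitrary downhill first direction gives either termination or only linear convergence. On general smooth strongly convex functions, the bounds of Das Gupta et al. [8] for PRP and FR are no better than that of steepest descent. Karimi and Vavasis [9] obtain an accelerated rate by inserting steps of another method. We know of no earlier sharp dependence on the condition number for the unmodified methods on (4) with nonlinear $h$.

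Let $h(s)=s^p$. Let $\mathrm{NI}_p(\kappa,\varepsilon)$ be the largest number of iterations that LS-CD with exact line search needs to reach $E(x_k)\le\varepsilon E(x_0)$, over all dimensions, all $A$ with condition number at most $\kappa$, and all $x_0$. We prove the following for $\kappa\ge2$ and $0<\varepsilon\le1/2$, with absolute constants $c,C>0$. If $p\ge1$, then
$$c\sqrt\kappa\le\frac{\mathrm{NI}_p(\kappa,\varepsilon)}{\log(1/\varepsilon)}\le C\sqrt{p\kappa}.\tag{5}$$
If $0<p<1$ and $\nu=1-p$, then
$$c\big(\sqrt\kappa+\nu^{1/4}\kappa^{3/4}\big)\le\frac{\mathrm{NI}_p(\kappa,\varepsilon)}{\log(1/\varepsilon)}\le C\min\Big\{\varepsilon^{-9\nu/4}\big(\sqrt\kappa+\nu^{1/4}\kappa^{3/4}\big),\ \kappa\Big\}.\tag{6}$$
For fixed $\varepsilon$, (6) is sharp in both $\kappa$ and $p$. In particular, the exponent of $\kappa$ jumps from $1/2$ to $3/4$ as soon as $p$ falls below $1$.

Section 2 states the algorithm and the assumptions. Section 3 identifies the parent that is followed, proves the upper bounds, and analyzes CD. Section 4 constructs examples that give the lower bounds.

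## 2. Description of Algorithm

**Algorithm 1.**

*Step 0.* Take $x_0\ne x_*$, $d_0=-g_0$, and $k=0$.

*Step 1.* Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$ over $\alpha>0$, and put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $x_{k+1}=x_*$.

*Step 2.* Form $d_{k+1}$ from (1) and (2), increase $k$ by one, and return to Step 1.

The CD and LS+ methods are obtained by changing the parameter in Step 2. We use the following assumptions.

**(H2.1)** The function $f$ has the form (4), with $A$ symmetric positive definite of condition number at most $\kappa$. The function $h$ is continuous on $[0,\infty)$ and has a continuous positive derivative on $(0,\infty)$.

**(H2.2)** There are $\nu\in[0,1]$ and $\omega\ge0$ such that
$$(s/t)^{\omega}\le h'(s)/h'(t)\le(t/s)^{\nu}\qquad(0<s\le t).$$

For $h(s)=s^p$ we take $\nu=\max\{0,1-p\}$ and $\omega=\max\{0,p-1\}$. After translating $x$ and absorbing a constant into the argument of $h$, we assume in Sections 2 and 3 that $x_*=0$ and $\kappa^{-1}I\preceq A\preceq I$. Put
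$$r_k=Ax_k,\quad \rho_k=\|r_k\|^2,\quad u_k=r_k^Tr_{k-1},\quad E_k=E(x_k),\quad q_k=\frac{E_{k-1}}{E_k},\quad\lambda_k=\frac{h'(E_k)}{h'(E_{k-1})}.$$
Statements about step $k$ assume $x_k\neq0$. After termination we set $E_k=0$.

We have $g_k=2h'(E_k)r_k$, and the exact search gives $g_k^Td_k=-\|g_k\|^2$. For $v_k=d_k/(2h'(E_k)\rho_k)$, iteration (1) becomes
$$v_k=-\frac{r_k}{\rho_k}+\tau_kv_{k-1},\qquad r_k^Tv_k=-1,\qquad r_{k+1}^Tv_k=0,\tag{7}$$
$$x_{k+1}=x_k+a_kv_k,\qquad a_k=\frac1{v_k^TAv_k}=E_k-E_{k+1}.\tag{8}$$
Here $\tau_0=0$ and $\tau_k=\lambda_k\beta_k/\beta_k^{\rm CD}$, so that
$$\tau_k^{\rm CD}=\lambda_k,\qquad\tau_k^{\rm LS}=\lambda_k-u_k/\rho_k.\tag{9}$$

## 3. Convergence Rate of Algorithm

We begin with a recurrence for the loss of orthogonality between consecutive gradients.

**Lemma 2.** *Assume (H2.1), and put $J_k=u_{k+1}/a_k$. For any choice of the $\tau_k$ we have $J_0=0$ and*
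$$J_k=\frac{\tau_k[(\tau_k-1)\rho_k+u_k]}{a_{k-1}}\quad(k\ge1),\tag{10}$$
$$\rho_k+\rho_{k+1}\le(1+2J_k)a_k\quad(k\ge0).\tag{11}$$

*Proof.* The first search gives $u_1=0$. For $k\geq1$, (7) gives $r_k=\rho_k(\tau_kv_{k-1}-v_k)$, so
$$u_{k+1}=\rho_k\tau_k\,r_{k+1}^Tv_{k-1}=\rho_k\tau_ka_k\,v_k^TAv_{k-1}.$$
Also $a_{k-1}v_k^TAv_{k-1}=v_k^T(r_k-r_{k-1})=-1+u_k/\rho_k+\tau_k$. This proves (10). Inequality (11) is a rearrangement of $\|r_{k+1}-r_k\|^2=a_k^2\|Av_k\|^2\le a_k$. $\square$

**Theorem 3.** *Assume (H2.1). Algorithm 1 has $\beta_k=\beta_k^{\rm CD}$ for all $k$, $A$, and $x_0$ if and only if $h$ is convex. It has $\beta_k=\max\{0,\beta_k^{\rm LS}\}$ for all $k$, $A$, and $x_0$ if and only if $h$ is concave.*

*Proof.* Let $h$ be convex, so that $0<\lambda_k\le1$. If $u_k\le0$, then (9) shows that $\tau_k=\lambda_k$, and (10) gives $u_{k+1}\le0$.

Let $h$ be concave, so that $\lambda_k\ge1$. If $u_k\ge0$, then $\tau_k=\max\{0,\tau_k^{\rm LS}\}$, and (10) gives $J_k=\tau_k(\lambda_k-1)\rho_k/a_{k-1}\ge0$. In both cases induction from $u_1=0$ proves sufficiency.

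Conversely, let $0<s<t$. For $A=\operatorname{diag}(1,\mu)$ and $r_0$ parallel to $(1,1)^T$, we have $E_1/E_0=(1-\mu)^2/(1+\mu)^2$. We can therefore arrange that $E_0=t$ and $E_1=s$. By (10), $u_2$ has the sign of $h'(s)-h'(t)$. If $u_2>0$, then $\beta_2<\beta_2^{\rm CD}$. If $u_2<0$, then $\beta_2<\beta_2^{\rm LS}$. $\square$

**Lemma 4.** *Under (H2.1) and (H2.2), Algorithm 1 satisfies, for $k\ge1$,*
$$\rho_k\le3q_ka_k,\qquad u_{k+1}\le\frac{3\nu q_k^2a_k^2}{E_k},\qquad E_{k+1}\le\Big(1-\frac1{3\kappa}\Big)E_{k-1}.\tag{12}$$

*Proof.* Either $\tau_k=0$ or $0<\tau_k\le\tau_k^{\rm LS}$, so (10) gives $J_k\le\tau_k(\lambda_k-1)\rho_k/a_{k-1}$. Moreover,
$$\tau_k\le\lambda_k\le q_k^\nu\le1+\nu a_{k-1}/E_k\le q_k.$$
Since $\rho_k\le E_k$, it follows that $J_k\le\nu q_k\rho_k/E_k\le q_k$. Together with (11), this proves the first two inequalities.

Since $\rho_k\ge E_k/\kappa$, the first inequality gives $E_{k+1}/E_{k-1}\le s(1-s/(3\kappa))$ with $s=1/q_k$. This expression increases with $s$ on $[0,1]$. $\square$

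The quantity $w_k$ in the next proof vanishes for linear conjugate gradients, a relation that goes back to Hestenes and Stiefel [10]. A potential-function proof of the $\sqrt\kappa$ rate in that linear case is given in [9].

**Lemma 5.** *Assume (H2.1) and (H2.2). If $0\le\tau_k\le\lambda_k$ for all $k\geq1$, then*
$$U_k:=E_k\|v_k\|^2\le\kappa(E_0/E_k)^{3\nu}.$$

*Proof.* Put $w_k=U_k+x_k^Tv_k$, so that $w_0=0$. From (7) and (8),
$$\|v_k\|^2=\rho_k^{-1}+\tau_k^2\|v_{k-1}\|^2,\qquad x_k^Tv_k=-E_k/\rho_k+\tau_k\big(w_{k-1}-E_k\|v_{k-1}\|^2\big).$$
Using also $\|x_k\|^2\le\kappa E_k$, we obtain
$$w_k=\tau_kw_{k-1}+\tau_k(\tau_k-1)\frac{U_{k-1}}{q_k},\qquad|w_k-U_k|\le\sqrt{\kappa U_k}.\tag{13}$$
The inequality implies $U_k\le2w_k+\kappa$. Let $w_k^+=\max\{w_k,0\}$ and $\bar w_k=\kappa+3w_k^+$. Since $0\le\tau_k\le q_k^\nu\le q_k$,
$$w_k^+\le q_k^\nu w_{k-1}^++(q_k^\nu-1)(2w_{k-1}^++\kappa)=w_{k-1}^++(q_k^\nu-1)\bar w_{k-1}.$$
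Hence $\bar w_k\le[1+3(q_k^\nu-1)]\bar w_{k-1}\le q_k^{3\nu}\bar w_{k-1}$. Now use $\bar w_0=\kappa$ and $U_k\le\bar w_k$. $\square$

**Theorem 6.** *Assume (H2.1) and (H2.2). Let $0<\varepsilon\le1/2$ and $H=\kappa\varepsilon^{-3\nu}$. Algorithm 1 reaches $E_k\le\varepsilon E_0$ within*
$$C\min\Big\{\sqrt{(1+\omega)H}+\nu^{1/4}H^{3/4},\ \kappa\Big\}\log(1/\varepsilon)$$
*iterations, where $C$ is an absolute constant.*

*Proof.* The bound $C\kappa\log(1/\varepsilon)$ follows from (12). Put $\ell=1+\omega$. If $\ell>H$, then $\kappa\le\sqrt{\ell H}$ and we are done. So assume $\ell\le H$.

Group the indices with $E_k>\varepsilon E_0$ according to the integer part of $\ell\log_2(E_0/E_k)$. There are at most $2\ell\log_2(1/\varepsilon)$ groups. Let $\{i,\dots,j\}$ be one of them. Scaling $x$ and $f$ preserves the hypotheses and the iteration, so we may take $E_i=2h'(E_i)=1$. On the group,
$$\tfrac12\le E_k\le1,\qquad\tfrac12\le2h'(E_k)\le2,\qquad\sum_{i\le k<j}a_k\le1/\ell .$$

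Put $Z_k=\|d_k\|^2/\|g_k\|^4=\|v_k\|^2/(2h'(E_k))^2$ and $\theta_k=\beta_k/\beta_k^{\rm CD}$. Lemma 5 and (7) give
$$Z_k\le8H,\qquad Z_{k+1}=\|g_{k+1}\|^{-2}+\theta_{k+1}^2Z_k.\tag{14}$$
For $i<k<j$ we have $q_k\le2$, and (12) gives
$$\|g_k\|^2\le24a_k,\qquad g_{k+1}^Tg_k\le96\nu a_k^2.$$
The number $\theta_{k+1}$ is the projection of $1-g_{k+1}^Tg_k/\|g_{k+1}\|^2$ onto $[0,1]$. Therefore $\theta_{k+1}^2\ge1-192\nu a_k^2/\|g_{k+1}\|^2$, and
$$Z_{k+1}-Z_k\ge\frac{1-1536\,\nu Ha_k^2}{\|g_{k+1}\|^2}.$$

Call $k\in\{i+1,\dots,j-2\}$ *long* if $3072\nu Ha_k^2>1$, and *short* otherwise. The number $b$ of long indices is at most $56\sqrt{\nu H}/\ell$. A short index satisfies $Z_{k+1}-Z_k\ge1/(48a_{k+1})$. The short indices form at most $b+1$ runs of consecutive integers, so (14) yields
$$\sum_{k\ \rm short}\frac1{a_{k+1}}\le384H(b+1).$$
By the Cauchy-Schwarz inequality there are at most $\sqrt{384H(b+1)/\ell}$ short indices. The group therefore has
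$$O\big(1+\sqrt{H/\ell}+\nu^{1/4}H^{3/4}/\ell\big)$$
elements. Multiply by the number of groups and use $\ell\le\sqrt{\ell H}$. $\square$

This proves the upper bounds in (5) and (6). For $p<1$ the CD method behaves quite differently.

**Theorem 7.** *Assume (H2.1) with $h(s)=s^{1-\nu}$, $0<\nu<1$, and apply CD with exact line search.*

*(a) For $0<\varepsilon\le1/2$, it reaches $E_k\le\varepsilon E_0$ within $C\sqrt\kappa\,\varepsilon^{-3\nu}\log(1/\varepsilon)$ iterations, where $C$ is an absolute constant.*

*(b) If $x_0-x_*$ is not an eigenvector of $A$, then $k^{1/(2\nu)}E_k$ stays between two positive constants for $k\ge1$. These constants depend on $A$, $x_0$, and $\nu$.*

*Proof.* (a) Here $\tau_k=\lambda_k=q_k^\nu>1$, and (10) reads
$$J_k=\lambda_kJ_{k-1}+\lambda_k(\lambda_k-1)\rho_k/a_{k-1}.$$
Thus $J_k>0$ for $k\ge1$. By (11),
$$1+2J_k\le\lambda_k(2\lambda_k-1)(1+2J_{k-1})\le\lambda_k^3(1+2J_{k-1}),$$
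and consequently $\rho_k\le(E_0/E_k)^{3\nu}a_k$.

Form groups as in Theorem 6 with $\ell=1$, and let $i<j$ lie in one group. With the same scaling, (14) holds with $\theta_k=1$, and $Z_k-Z_{k-1}\ge\varepsilon^{3\nu}/(4a_k)$ for $i<k<j$. Summation and the Cauchy-Schwarz inequality give $(j-i-1)^2\le32\kappa\varepsilon^{-6\nu}$. This proves (a).

(b) We have $x_1\ne0$. Since $J_k>0$ forces $r_{k+1}\neq0$, the method never terminates. By (a), $E_k\to0$.

From (13), $w_1>0$ and $w_k\ge\lambda_kw_{k-1}$, so $w_k\ge w_1(E_1/E_k)^\nu$. The inequality in (13) now gives $U_k/w_k=1+O(E_k^{\nu/2})$. By (8),
$$1/U_k\le a_k/E_k\le\kappa/U_k,\tag{15}$$
so $q_k-1=O(E_{k-1}^\nu)$. Substituting in (13), we get
$$\frac{w_k}{w_{k-1}}=\lambda_k^2\Big(1+O\big((q_k-1)E_{k-1}^{\nu/2}\big)\Big).$$
The error terms are summable, by comparison with $\int_0^{E_0}s^{\nu/2-1}ds$. Hence $w_kE_k^{2\nu}$ and $U_kE_k^{2\nu}$ tend to a finite positive limit. By (15), the differences $E_{k+1}^{-2\nu}-E_k^{-2\nu}$ lie between two positive constants. $\square$

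## 4. Worst-Case Examples

We construct problems on which Algorithm 1 restarts itself periodically and returns each time to a reflected, slightly smaller copy of its starting point. The eigenvalues will be the points where a residual polynomial has a prescribed modulus. This device comes from Forsythe's analysis of restarted linear conjugate gradients [11]; see also [12, Theorem 4.2]. Here the restart has to be produced by formula (2) itself, and the residuals are not orthogonal.

Fix $0<p<1$ and put $\nu=1-p$. Let $K$ be a sufficiently large absolute constant, and let $m\ge3$ be an odd integer with $\nu m^2\ge1$. Put
$$M=Km,\qquad S=M^2,$$
so that $mM=S/K$ and $\nu S\ge K^2$. In Lemmas 8–10, the constants in $O(\cdot)$ are independent of $K$, $m$, and $\nu$.

Let $T_j$ be the shifted Chebyshev polynomial defined by $T_j(2-2\cos\varphi)=\cos j\varphi$. For a polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients in the basis $\{T_j\}$. We use the standard identities $2T_iT_j=T_{i+j}+T_{|i-j|}$, $2T_1=2-t$, and
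$$\frac{T_l(t)-T_l(z)}{t-z}=-{\sum_{0\le j<l}}'\ \frac{\sin(l-j)\varphi}{\sin\varphi}\,T_j(t),\qquad z=2-2\cos\varphi,\tag{16}$$
where the prime halves the term $j=0$.

Define $R_0=P_0=1$ and
$$\begin{aligned}
&P_k=T_k,\qquad R_k=T_k+(M-k)(T_k-T_{k-1})\qquad(1\le k\le m),\\
&R_{m+1}=R_m-StT_m,\qquad P_{m+1}=T_m+R_{m+1}/S,\\
&R=R_{m+2}=(1-t)R_{m+1}-StT_m=(1-t)R_m-St(2-t)T_m.
\end{aligned}\tag{17}$$
Both $P_k$ and $R_k$ have degree $k$. Direct substitution gives
$$R_{k+1}=R_k-s_ktP_k\quad(0\le k\le m+1),\qquad R_k=G_kP_k-B_kP_{k-1}\quad(1\le k\le m+1),\tag{18}$$
where
$$\begin{aligned}&s_0=M/2,\qquad s_k=M-k\ \ (1\le k<m),\qquad s_m=s_{m+1}=S,\\ &B_k=G_k-1=M-k\ \ (1\le k\le m),\qquad B_{m+1}=G_{m+1}=S.\end{aligned}$$
In particular,
$$R=1-t\Phi,\qquad\Phi=\sum_{k<m}s_kT_k+S(2-t)T_m+R_m,\qquad\|\Phi\|_1=O(S).\tag{19}$$

We next define numbers $V_k$, $E_k$, $\lambda_k$, and $u_k$. The last three will turn out to have their meanings from Section 2. Start from $V_0=1$, $E_0=\nu S^2/2$, and $u_1=0$. Set
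$$E_k=E_{k-1}-s_{k-1}V_{k-1},\qquad\lambda_k=(E_{k-1}/E_k)^\nu\qquad(1\le k\le m+2),$$
$$G_k\lambda_kV_k=B_kV_{k-1}+u_k,\qquad u_{k+1}=\frac{B_ks_k}{s_{k-1}}(\lambda_k-1)V_k\qquad(1\le k\le m+1).\tag{20}$$
Finally, put $\gamma=(E_{m+2}/E_0)^{1/2}$.

**Lemma 8.** *These numbers are well defined, with $E_k>0$, $V_k>0$, and $u_k\ge0$. For $1\le k\le m$,*
$$\lambda_k-1=O(M/S^2),\qquad V_k=1-k/M+O(M/S^2).$$
*Moreover, $V_{m+1}=1+O(1/K)$, and each of $S(\lambda_{m+1}-1)$, $u_{m+2}$, and $\nu S(1-\gamma)$ equals $2+O(1/K)$.*

*Proof.* Let $k\le m$, and suppose that $0<V_j\le2$ for $j<k$. Since $E_0\ge K^2S/2$, we have $E_k\ge E_0-2mM\ge E_0/2$. Thus $0<\lambda_j-1=O(\nu M/E_0)=O(M/S^2)$ for $j\le k$. By (20),
$$V_k=\frac{1-k/M}{\lambda_k}\prod_{j=2}^k\frac{1+b_j(\lambda_{j-1}-1)}{\lambda_{j-1}},\qquad b_j=\frac{B_{j-1}s_{j-1}}{B_js_{j-2}}.$$
Here $b_2=O(1)$, and $b_j=1+O(1/M)$ for $3\le j\le m$. The product is therefore $1+O(M/S^2)$, which completes the induction.

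Now $E_m-E_{m+1}=S(1+O(1/K))$ and $S/E_0=2/(\nu S)=O(K^{-2})$. This gives the estimate of $\lambda_{m+1}$. Then (20) gives $u_{m+1}=O(M/S)$, followed by the estimates of $V_{m+1}$ and $u_{m+2}$. Finally, $(1-\gamma^2)E_0=\sum_k s_kV_k=2S(1+O(1/K))$. $\square$

Define a linear functional $\mathcal L$ on the polynomials of degree at most $2m+3$ by
$$\mathcal L(R_kP_k)=V_k,\qquad\mathcal L(R_{k+1}P_k)=0\qquad(0\le k\le m+1).\tag{21}$$
This is possible because the products have degrees $0,1,\dots,2m+3$. For comparison, define $\mathcal L_0$ on the polynomials of degree at most $2m+1$ by
$$\mathcal L_0(1)=1,\quad\mathcal L_0(t)=\frac2M,\quad\mathcal L_0(tT_j)=0\ \ (1\le j<2m),\quad\mathcal L_0(tT_m^2)=\frac{1-m/M}S.$$

**Lemma 9.** *We have $\mathcal L(R_kR_{k-1})=u_k$ for $1\le k\le m+2$, and $\mathcal L_0(R)=0$. For $y=\pm\gamma$ and $\deg F\le m+1$,*
$$\mathcal L_y(F):=\mathcal L(F)+\frac{\mathcal L(RF)}y=\mathcal L_0(F)+O(\|F\|_1/S).\tag{22}$$

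*Proof.* The first assertion holds for $k=1$. Suppose that it holds for some $k\le m+1$. Then (18) and (21) give $u_k=G_k\mathcal L(P_kR_{k-1})-B_kV_{k-1}$, so $\mathcal L(P_kR_{k-1})=\lambda_kV_k$ by (20). It follows that
$$\mathcal L(tP_kP_{k-1})=\frac{(\lambda_k-1)V_k}{s_{k-1}},\qquad\mathcal L(tP_k^2)=\frac{V_k}{s_k},\tag{23}$$
the second identity being valid also for $k=0$. Hence
$$\mathcal L(R_{k+1}R_k)=-B_k\mathcal L(R_{k+1}P_{k-1})=B_ks_k\mathcal L(tP_kP_{k-1})=u_{k+1}.$$

For $0\le i,j\le m$ we have $\mathcal L_0(tT_iT_j)=0$ when $i\ne j$, and $s_j\mathcal L_0(tT_j^2)=1-j/M$. Formula (16) at $z=0$ gives $\mathcal L_0(T_j)=1-j/M$. Since $R_{m+1}=1-t\sum_{k\le m}s_kT_k$, we conclude that $\mathcal L_0(R_{m+1}T_j)=0$ for $j\le m$. By (17), $\mathcal L_0(RT_j)=0$ for $j<m$. In particular, $\mathcal L_0(R)=0$.

Let $\Delta=\mathcal L-\mathcal L_0$, so that $\Delta(1)=\Delta(t)=0$. By (23) and Lemma 8, both $\Delta(tT_k^2)$ and $\Delta(tT_kT_{k-1})$ are $O(S^{-2})$ for $1\le k\le m$. The product formula then gives
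$$\Delta(tT_j)=O(S^{-2})\qquad(0\le j\le2m).$$
By (16) at $z=0$, it follows that $\Delta(T_j)=O(m^2/S^2)=O(1/S)$ for $j\le m+1$.

It remains to prove that $\mathcal L(RT_j)=O(1/S)$ for $j\le m+1$. For $j<m$, (19) gives
$$\mathcal L(RT_j)=\Delta(T_j)-\Delta(t\Phi T_j)=O(1/S).$$
For $j=m$, (18) and (23) give $\mathcal L(RT_m)=-(\lambda_{m+1}-1)V_{m+1}=O(1/S)$. For $j=m+1$, combine these estimates with $\mathcal L(RP_{m+1})=0$ and $P_{m+1}=T_{m+1}-T_m+T_{m-1}+R_m/S$. $\square$

The main step is to represent $\mathcal L$ by a positive measure on the zeros of $R^2-\gamma^2$.

**Lemma 10.** *For $y=\pm\gamma$, the polynomial $R-y$ has $m+2$ simple zeros, all in $[(1-\gamma)/(3S),4)$. There are weights $\mu_z>0$ such that*
$$\mathcal L_y(F)=\sum_{R(z)=y}\mu_zF(z)\qquad(\deg F\le m+1).$$

*Proof.* Put $D_z(t)=(R(t)-R(z))/(t-z)$ and $Q(z)=\mathcal L_y(D_z)$. We shall find zeros $z_0<\dots<z_{m+1}$ of $R-y$ in the stated interval such that $Q(z_j)$ has sign $(-1)^{j+1}$.

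This suffices. By degree these are all the zeros, and they are simple. Since $R(0)=1>y$, the derivative $R'(z_j)$ also has sign $(-1)^{j+1}$. Lagrange interpolation then gives $\mu_z=Q(z)/R'(z)>0$.

Write $z=2-2\cos\varphi$ with $0\le\varphi\le\pi$, and put $\varphi_*=1/(4m)$. Note that $M\sqrt z\ge K/7$ for $\varphi\ge\varphi_*$.

*The smallest zero.* For $\varphi\le\varphi_*$, (19) gives $S\le\Phi(z)\le3S$. Thus $R\le1-K^2/49<-1$ at $\varphi_*$. There is therefore a zero $z_0$ of $R-y$ with $\varphi<\varphi_*$, and $z_0=(1-y)/\Phi(z_0)\ge(1-\gamma)/(3S)$. By (16) and (19),
$$\mathcal L_0(D_z)=-\Phi(z)-\mathcal L_0\Big(t\,\frac{\Phi(t)-\Phi(z)}{t-z}\Big)=-\Phi(z)+O(Sm/M),$$
and $\|D_z\|_1=O(m^2S)$. Hence (22) gives $Q(z_0)=-\Phi(z_0)+O(S/K)<0$.

*A complex form of $R$.* By (17), $R(z)=\operatorname{Re}W$, where
$$W=e^{im\varphi}\Psi,\qquad\Psi=(1-z)\big[1+(M-m)(1-e^{-i\varphi})\big]-Sz(2-z).$$
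We claim that, for $\varphi_*\le\varphi\le\pi$,
$$|W|\ge2,\qquad\text{and}\qquad|W|\ge\tfrac18\sqrt K\,M\sin\varphi\ \ \text{whenever }|R(z)|\le1.\tag{24}$$

First let $|2-z|\le1/(4\sqrt{Mm})$. Because $m$ is odd, $|T_m(z)|\le m|2-z|/2$ and $|T_{m-1}(z)|=1+O(1/K)$. Therefore
$$|Sz(2-z)T_m(z)|\le M/8,\qquad|(1-z)R_m(z)|=M\big(1+O(K^{-1/2})\big).$$
So $|W|\ge|R(z)|\ge M/2$ in this case.

For the remaining $z$ we have $M\sqrt z\,|2-z|\ge\sqrt K/4$, as one sees by treating $z\le1$ and $z\ge1$ separately. Since $|1-e^{-i\varphi}|=\sqrt z$, we have $|\Psi+Sz(2-z)|\le6M\sqrt z$. Hence $|W|\ge M\sqrt z\,(\sqrt K/4-6)$. As $\sqrt z\ge\sin\varphi$, this proves (24).

*The other zeros.* We have $\operatorname{Im}\Psi=(M-m)(1-z)\sin\varphi$. This is positive on $(0,\pi/3)$ and negative on $(\pi/3,\pi)$. Also $\Psi=1$ at $\varphi=0$, $\Psi=-S$ at $\varphi=\pi/3$, and $\Psi>0$ at $\varphi=\pi$. Thus $W$ has a continuous argument $\vartheta$ with
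$$\vartheta(0)=0,\qquad\vartheta(\varphi_*)<\pi+\tfrac14,\qquad\vartheta(\pi)=(m+2)\pi.$$
On $[\varphi_*,\pi]$, the continuous function $\chi_j=j\pi+\arccos((-1)^jy/|W|)$ takes values in $[j\pi+\pi/3,\ j\pi+2\pi/3]$. The intermediate value theorem gives, successively, points $\varphi_*<\varphi_1<\dots<\varphi_{m+1}<\pi$ with $\vartheta(\varphi_j)=\chi_j(\varphi_j)$. At the corresponding points $z_j$ we have $R(z_j)=y$ and $(-1)^j\operatorname{Im}W\ge|W|/2$.

*The signs of $Q$.* Since $z=2-e^{i\varphi}-e^{-i\varphi}$, we can write $W=\sum_{l=m-2}^{m+2}\xi_le^{il\varphi}$ with real constants $\xi_l=O(S)$. Then $R=\sum_l\xi_lT_l$. By (16), for $j\le m-2$ the coefficient of $T_j$ in $D_z$ is
$$-\operatorname{Im}(e^{-ij\varphi}W)/\sin\varphi,$$
halved when $j=0$. The other three coefficients are $O(S)$. Consequently
$$\mathcal L_0(tD_z)=-\frac{\operatorname{Im}W}{M\sin\varphi},\qquad\|D_z\|_1\le\frac{m|W|}{\sin\varphi}+O(S).$$
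At a zero of $R-y$ we have $zD_z=tD_z-R+y$. Lemma 9 therefore yields
$$zQ(z)=-\frac{\operatorname{Im}W}{M\sin\varphi}+O\Big(1+\frac{|W|}{KM\sin\varphi}\Big).$$
By (24), the first term dominates at $z_1,\dots,z_{m+1}$ when $K$ is large. Its sign at $z_j$ is $(-1)^{j+1}$. $\square$

**Theorem 11.** *Let $0<p<1$ and $\nu=1-p$, and let $m\ge3$ be odd with $\nu m^2\ge1$. There exist a positive diagonal matrix $A$ of order $2m+4$, a diagonal matrix $\Sigma$ with entries $\pm1$, and $x_0\ne0$ with the following properties. The condition number of $A$ is at most $12K^4\nu m^4$, and Algorithm 1 applied to $f(x)=(x^TAx)^p$ satisfies*
$$x_{k+m+2}=\gamma\Sigma x_k\quad(k\ge0),\qquad\exp\Big(-\frac6{K^2\nu m^2}\Big)\le\gamma^2<1.$$

*Proof.* Let the diagonal entries of $A$ be the zeros of $R^2-\gamma^2$. Then $R(A)=\gamma\Sigma$ for a diagonal sign matrix $\Sigma$. Lemmas 8 and 10 give the bounds on $\gamma$ and on the condition number.

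Let $r_0$ have entries $\sqrt{\mu_z/2}$, and put $x_0=A^{-1}r_0$. Every polynomial $F$ of degree at most $2m+3$ can be written as $F_0+RF_1$ with $\deg F_0,\deg F_1\le m+1$. By Lemma 10,
$$r_0^TF(A)r_0=\frac12\sum_{y=\pm\gamma}\mathcal L_y(F_0+yF_1)=\mathcal L(F).$$

Define $x_k=R_k(A)x_0$ for $k\le m+2$, and $v_k=-P_k(A)r_0/V_k$ for $k\le m+1$. We verify (7)–(9), which do not depend on the normalization of $A$. From (18) and (21),
$$x_{k+1}=x_k+s_kV_kv_k,\qquad r_k^Tv_k=-1,\qquad r_{k+1}^Tv_k=0.$$
Each step is thus exact and lowers $E$ by $s_kV_k$. Since $x_{m+2}=\gamma\Sigma x_0$,
$$(1-\gamma^2)E(x_0)=\sum_ks_kV_k=(1-\gamma^2)E_0.$$
Hence $E(x_k)=E_k$ for $k\le m+2$, and the $\lambda_k$ in (20) are the actual ratios $h'(E_k)/h'(E_{k-1})$. By Lemma 9, $r_k^Tr_{k-1}=u_k$.

We have $\rho_0=1$ and $v_0=-r_0$. For $1\le k\le m+1$, (18) and (21) give $\rho_k=G_kV_k$ and $v_k=-r_k/\rho_k+\tau_kv_{k-1}$, where by (20)
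$$\tau_k=\frac{B_kV_{k-1}}{G_kV_k}=\lambda_k-\frac{u_k}{\rho_k}\in(0,\lambda_k].$$
By (9), this is the parameter chosen by Algorithm 1.

At $k=m+2$ we have $\rho_k=\gamma^2$ and $\lambda_k\le E_0/E_{m+2}=\gamma^{-2}$. Since $u_{m+2}>1$, the LS parameter is negative, and the algorithm restarts at $\gamma\Sigma x_0$. The matrix $\Sigma$ is orthogonal and commutes with $A$, and $f$ is homogeneous. The whole cycle therefore repeats. $\square$

**Corollary 12.** *Inequalities (5) and (6) hold for $\kappa\ge2$ and $0<\varepsilon\le1/2$. With exact line search, (6) also holds for LS+, that is, for PRP+.*

*Proof.* Theorem 6 gives the upper bounds.

For the lower bounds we use the classical sharpness of the Chebyshev estimate [13, Section 3.1]. For every $\kappa>1$ and $k\ge1$ there exist $A$ with condition number $\kappa$ and $x_0\neq x_*$ such that
$$E(x)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}E_0\qquad\text{for all }x\in x_0+\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}.$$
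By (7) and (8), $x_k$ lies in this affine space for every choice of the $\beta_k$. This gives the lower bound $c\sqrt\kappa\log(1/\varepsilon)$ for every $p$, for CD as well as for the hybrid. It proves (5), and it proves (6) when $\nu\kappa$ is below any given absolute constant.

Otherwise, let $m$ be the largest odd integer with $12K^4\nu m^4\le\kappa$. When $\nu\kappa$ is large enough, $m\ge3$, $\nu m^2\ge1$, and $m$ is of order $(\kappa/\nu)^{1/4}$. The run in Theorem 11 needs at least a constant times $\nu m^2\log(1/\varepsilon)$ cycles, each of length $m+2$. Since $\nu m^3$ is of order $\nu^{1/4}\kappa^{3/4}$, (6) follows. The last assertion follows from Theorem 3. $\square$

**Remark 13.** The lower bound in (6) also holds within the setting of [1]. For concave $h$,
$$f(x_k)-f(x_{k+1})\ge h'(E_k)a_k=-\tfrac12\alpha_kg_k^Td_k,$$
so exact steps satisfy (3) for all admissible $\delta$ and $\sigma$. Also, replacing $s^p$ on $[0,\varepsilon E_0]$ by its tangent at $\varepsilon E_0$ makes $\nabla f$ Lipschitz continuous. This changes no iterate up to the first one with $E_k\le\varepsilon E_0$.

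Table 1 collects the results.

**Table 1.** Behavior on $f=E^p$ with exact line search. Iteration counts are worst cases over all dimensions, for fixed $p$ and $\varepsilon$.

| | $p\ge1$ | $0<p<1$ |
|---|---|---|
| LS-CD coincides with | CD | LS+ |
| Iterations of LS-CD | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{3/4})$ |
| Iterations of CD | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{1/2})$ |
| LS-CD as $k\to\infty$ | at least linear | at least linear |
| CD as $k\to\infty$ | at least linear | $f(x_k)=\Theta(k^{-p/(2-2p)})$, unless $x_0-x_*$ is an eigenvector |

For $p<1$, hybridization removes the jamming of CD, at a worst-case cost of order $\kappa^{1/4}$ at fixed accuracy. Two questions are not settled here. The upper bounds are proved only for exact line search. For fixed $p<1$ and $\varepsilon\to0$, (6) places the coefficient of $\log(1/\varepsilon)$ only between the orders $\kappa^{3/4}$ and $\kappa$.

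## References

[1] X. Yang, Z. Luo, and X. Dai, "A global convergence of LS-CD hybrid conjugate gradient method," *Advances in Numerical Analysis*, vol. 2013, 2013.

[2] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[3] Y. F. Hu and C. Storey, "Global convergence result for conjugate gradient methods," *Journal of Optimization Theory and Applications*, vol. 71, pp. 399–405, 1991.

[4] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[5] I. Fried, "N-step conjugate gradient minimization scheme for nonquadratic functions," *AIAA Journal*, vol. 9, pp. 2286–2287, 1971.

[6] W. R. Boland, E. R. Kamgnia, and J. S. Kowalik, "A conjugate-gradient optimization method invariant to nonlinear scaling," *Journal of Optimization Theory and Applications*, vol. 27, pp. 221–230, 1979.

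[7] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[9] S. Karimi and S. Vavasis, "A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent," arXiv:1712.09498, 2017.

[10] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[11] G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numerische Mathematik*, vol. 11, pp. 57–76, 1968.

[12] V. Faber, J. Liesen, and P. Tichý, "On the Forsythe conjecture," arXiv:2209.14579, 2022.

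[13] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, PA, USA, 1997.
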